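# Bounding Continuous-Time Conflict-Based Search with Vertex Range Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time Conflict-Based Search (CCBS) is a widely used solver for multi-agent path finding in continuous time. Li, Chen, Vered and Harabor showed that its vertex range constraints can eliminate feasible solutions. We study how much is lost, for disc agents, exact arithmetic and the usual SIPP low level.

We first prove that CCBS terminates whenever the agents can travel to their goals one after another. Now suppose that $k$ agents must travel, and that avoiding the other agents' starts and goals lengthens each route by a factor of at most $\sigma$. Then the worst-case ratio of CCBS to the optimal sum of costs is **exactly $\sigma(k+1)/2$**. The lower bound holds for every conflict selection rule, and uses one further agent that starts at its goal.

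We also give a solvable instance with two agents and six vertices on which CCBS runs forever under every selection rule, although its open list always admits a solution. Finally, if earliest conflicts are resolved first, CCBS fails on a 4-connected grid of eight cells for every radius in $(1/4,1/2]$.

## 1 Introduction

Multi-Agent Path Finding (MAPF) asks for collision-free paths that take a team of agents to their goals. Conflict-Based Search (CBS) [8] solves it optimally by planning for each agent separately and branching on collisions. The continuous-time version, MAPF$_R$, gives agents a physical size and lets them wait for any real duration. CCBS [1] adapts CBS to this model and underlies much later work.

Li et al. [5] showed that CCBS does not have the guarantees claimed for it. As implemented, it resolves a conflict with a waiting agent by a *vertex range constraint*, and the resulting split is unsound. Combrink et al. have since given a sound replacement, OC-CBS [3]. They also report that the unsound algorithm is often faster and often finds the optimum [3, 4]. Two questions therefore remain: does CCBS guarantee anything, and how far can the counterexamples be pushed?

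In this work, we answer both for *well-formed* instances, where every agent has a route that avoids the others' starts and goals. CCBS terminates on all of them and is never worse than sending the agents one at a time (Section 4). The resulting ratio, $\sigma(k+1)/2$, cannot be improved for any $k$ or $\sigma$, however conflicts are selected (Section 5).

We then turn to incompleteness. The example of Li et al. has three agents, an agent that starts at its goal, and vertices that overlap other edges. We show that each of these features can be dropped.

- Section 6 removes the first two. This requires a new kind of failure: if no agent starts at its goal, CCBS can never eliminate all solutions. It can, however, postpone them forever.
- Section 7 removes the third, for selection rules that prefer early conflicts. The examples are plain grids, and one applies at the radius $\sqrt2/4$ used in the experiments of [1].

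## 2 MAPF$_R$ Problem Definition

An instance has a finite undirected graph whose vertices are points in the plane and whose edges are straight segments. Agent $a_i$ is a disc of radius $r$ with start $s_i$ and goal $g_i$. Two agents collide if their centres are less than $2r$ apart. Starts are pairwise collision-free, as are goals.

A *move* $m$ traverses an edge in one direction at unit speed and lasts $|m|$. We write $m@\tau$ for the move started at time $\tau$. A *plan* is a finite sequence of moves and maximal waits at vertices, ending with an infinite wait at the goal. Its cost is the end time of its last move, or $0$ if it has none. A *solution* is a collision-free set of plans, and OPT is the least sum of costs of a solution.

An agent is *parked* if $s_i=g_i$ and *travelling* otherwise. Parked agents may move. Throughout, $k\ge1$ is the number of travelling agents.

A move $m$ *covers* a vertex $v$ if it passes at distance less than $2r$ from $v$. The elapsed times in $(0,|m|)$ at which it does so form an open interval $(\alpha,\beta)$. We call $(\tau+\alpha,\tau+\beta)$ the *window* of $m@\tau$ at $v$.

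**Definition 1.** An instance is *well-formed* if every travelling agent has a route that covers no start or goal of another agent. Let $d_i'$ be the length of the shortest such route, and $d_i$ the length of the shortest route overall. The *stretch* is $\sigma=\max_i d_i'/d_i$.

**Definition 2.** A solution is *sequential* if parked agents never move and the travelling agents can be ordered as follows. The first sets out at time $0$, each of the others sets out when its predecessor finishes, and none waits on the way.

Both notions come from prioritised planning [2, 6]. A well-formed instance has a sequential solution for every order.

## 3 Background

### 3.1 CCBS with Vertex Range Constraints

CCBS performs a best-first search on a binary Constraint Tree (CT). Each node holds a set of constraints and a least-cost plan for each agent under them. There are two kinds of constraint:

- A *motion constraint* $\overline{\langle a_i,m,[t,t')\rangle}$ forbids $a_i$ to start $m$ during $[t,t')$.
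- A *vertex range constraint* $\overline{\langle a_i,v,(t,t')\rangle}$ forbids $a_i$ to be at $v$ at any time in $(t,t')$.

Plans are computed by Safe Interval Path Planning (SIPP) [7]. A *state* of an agent is a vertex together with a maximal interval in which the agent may be there. SIPP returns a least-cost plan that visits no state twice and enters each state at the earliest possible time. We allow any tie-breaking. A node in which some agent has no plan is discarded.

A *conflict* is a pair of motions of different agents, at least one of them a move, that collide during an interval of positive length. It *starts* at the left end of that interval. A node without conflicts is collision-free and is a *goal node*. Otherwise a *selection rule* picks a conflict, and two children are created, each with one new constraint.

**Move–move conflicts.** Suppose $m@\tau$ of $a_i$ conflicts with $m'@\tau'$ of $a_j$. By convexity, the differences of start times at which the two moves conflict form an open interval $(l,h)\ni\tau-\tau'$. The constraints are
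$$\overline{\langle a_i,m,[\tau,\tau'+h)\rangle}\quad\text{and}\quad\overline{\langle a_j,m',[\tau',\tau-l)\rangle}.$$
Start times that violate both differ by an amount in $(l,h)$. Hence every solution satisfies one of them [1].

**Move–wait conflicts.** Suppose $m@\tau$ of $a_i$ conflicts with a wait of $a_j$ at $v$ that ends at time $e\le\infty$. The *mover's child* and the *waiter's child* receive, respectively,
$$\overline{\langle a_i,m,[\tau,e-\alpha)\rangle}\quad\text{and}\quad\overline{\langle a_j,v,(\tau+\alpha,\tau+\beta)\rangle}.$$
This is the rule of the reference implementation, as described in [3]. Li et al. intersect the window with the wait; Section 8.2 covers that variant.

A node *admits* a solution if the solution satisfies its constraints. A node that admits none is *dead*, and has no goal node in its subtree.

### 3.2 What Is Known about CCBS

Besides their incompleteness example, Li et al. [5] give a four-agent instance on which CCBS returns cost $34.6$ although $32.1$ is feasible. Combrink et al. [3] give another suboptimal instance. They also prove that OC-CBS is exact and terminates on solvable instances, in a finite-precision model. We know of no earlier termination guarantee or cost bound for the unsound rule.

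## 4 An Upper Bound for CCBS

### 4.1 Preservation of Sequential Solutions

Although a split may eliminate solutions, it never eliminates a sequential one.

**Lemma 1.** If a non-goal node admits a sequential solution $\Pi$, then so does one of its children.

*Proof.* Only move–wait conflicts need an argument. Number the travelling agents in the order of $\Pi$, and let $T_i$ be the cost of $a_i$ in $\Pi$. The plans in the node are least-cost, so the plan of $a_i$ costs at most $T_i$, and the plans of parked agents have no moves.

Let $m@\tau$ of $a_i$ conflict with a wait of $a_j$ at $v$ ending at $e$, and suppose that $\Pi$ violates both constraints. Then, in $\Pi$:

- $a_i$ starts $m$ at some time $\tau'<e$, and
- $a_j$ is at $v$ at some time $t<\tau+|m|\le T_i$.

If $a_j$ is parked or $j>i$, then in $\Pi$ it stays at $s_j$ until $T_i$. So $v=s_j$, and $a_i$ collides with it when executing $m$, a contradiction.

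If $j<i$, then in $\Pi$ agent $a_j$ rests at $g_j$ while $a_i$ executes $m$. So $v\ne g_j$, and the conflicting wait is not the final one. Hence $e\le T_j\le\tau'$, again a contradiction. ∎

### 4.2 Termination and Cost

As Li et al. stress, preserving a solution is not enough, because infinitely many cheaper nodes might precede it. The next lemma rules this out. It is the progress condition of Combrink et al. [3, 4], which we prove for the unsound rule in exact arithmetic in Appendix A.

**Lemma 2.** For every $U<\infty$, the CT has finitely many nodes of cost at most $U$.

**Theorem 1.** If an instance has a sequential solution $\Pi$, then CCBS terminates under every selection rule and returns a solution that costs no more than $\Pi$. On a well-formed instance of stretch $\sigma$, the returned cost is at most $\frac{\sigma(k+1)}2\,\mathrm{OPT}$.

*Proof.* By Lemma 1, the open list always contains a node that admits $\Pi$, and that node costs no more than $\Pi$. Best-first search therefore selects only nodes within this cost. By Lemma 2, it reaches a goal node.

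For a well-formed instance, order the agents so that $d_1'\le\dots\le d_k'$. By Chebyshev's sum inequality, the corresponding sequential solution costs
$$\sum_{i=1}^k(k-i+1)\,d_i'\le\frac{k+1}2\sum_{i=1}^k d_i'\le\frac{\sigma(k+1)}2\,\mathrm{OPT}.\qquad∎$$

## 5 A Matching Lower Bound

Theorem 1 gives CCBS no credit for moving agents concurrently. We show that, in the worst case, it deserves none.

**Theorem 2.** Let $k\ge1$, $\sigma\ge1$ and $\varepsilon>0$. There is a well-formed instance of stretch $\sigma$, with $k$ travelling agents and one parked agent, on which every goal node costs at least $\big(\frac{\sigma(k+1)}2-\varepsilon\big)\mathrm{OPT}$. This holds under every selection rule.

Each travelling agent will have a fast route and a slow route. The fast routes can be used together, but a parked agent blocks them all. The slow routes can only be used one at a time. We take from Li et al. the idea of a parked agent that cannot leave in time.

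### 5.1 Construction

Let $r=1/2$, $X=4k$ and $T=4X(k+1)$, and let $L$ be large. Below, $C$ denotes constants that depend only on $k$. Place the points
$$O=(-X,0),\quad H=(X,0),\quad O'=(X,8),\quad s_i=(0,4i),\quad g_i=(0,-4i)\qquad(1\le i\le k).$$
Write $D(p)$ for the open disc of radius $1/4$ about $p$. A *coil* is a path that zigzags inside such a disc, and so can be made as long as we wish. All vertices introduced below are distinct.

The parked agent $z$ starts at $O$, and its component is the single edge $OO'$. The component of $a_i$ consists of two paths from $s_i$ to $g_i$:

- The **fast route** $F_i$ has length $L$. It consists of a coil of length $4Xi$ in $D(s_i)$, an edge to a vertex $o_i\in D(O)$, an edge into $D(g_i)$, and a coil in $D(g_i)$. The two forward moves incident to $o_i$ are its *gate moves*.
- The **slow route** $S_i$ has length $\sigma L$. It consists of a coil of length $T+3X$ in $D(s_i)$, an edge into $D(H)$, a coil in $D(H)$, and an edge to $g_i$.

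Each edge of a route that joins two discs is shorter than $2X$. The coil in $D(H)$ therefore has length at least $\sigma L-C$.

### 5.2 Properties of the Construction

The route $F_i$ lies within $1/4$ of the polyline $s_iOg_i$, and $S_j$ lies within $1/4$ of $s_jHg_j$. These polylines lie on opposite sides of the $y$-axis and have slopes in $[-1,1]$. For $i\ne j$, their endpoints on the axis are at least $4$ apart. Their $\ell_1$ distance is therefore at least $4$, and their Euclidean distance at least $2\sqrt2$. This gives three properties.

- **(P1)** For $i\ne j$, an agent on $F_i$ cannot collide with an agent on $S_j$ or in $D(s_j)\cup D(g_j)$. No move of $a_i$ covers $s_j$ or $g_j$.
- **(P2)** The vertex $O$ is covered only by moves incident to some $o_i$. With (P1), this makes the instance well-formed, with $d_i=L$ and $d_i'=\sigma L$.
- **(P3)** Travelling agents that follow their fast routes from time $0$ without waiting do not collide with each other, and finish their gate moves before $T$. Indeed, $a_i$ is outside $D(s_i)\cup D(g_i)$ only during $(4Xi,4X(i+1))$, and these intervals are disjoint.

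**Lemma 3.** In every solution, $z$ stays at $O$ until time $T$.

*Proof.* Suppose $z$ leaves earlier. Since $|OO'|<3X$, it reaches $O'$ before $T+3X$. Let $t^*$ be the first time at which $z$ reaches $O'$ or $a_1$ reaches $o_1$.

Before $t^*$, agent $a_1$ cannot finish the first coil of $S_1$. So it is in $D(s_1)$ or on the edge from there to $o_1$. As $s_1$ is the midpoint of $OO'$, it stays within $1/4$ of that segment.

Let $\xi(t)$ be the coordinate of $a_1$ minus that of $z$, measured in the direction from $O$ to $O'$. Then $\xi(0)>1$ and $\xi(t^*)\le1/4$. At a time when $\xi=1/4$, the agents collide. ∎

**Lemma 4.** $\mathrm{OPT}\le kL+C$.

*Proof.* Perform the following steps.

1. Agent $a_1$ follows $S_1$ to its first vertex in $D(H)$.
2. Agent $z$ moves to $O'$.
3. Agent $a_1$ returns to $s_1$.
4. All travelling agents start their fast routes together.
5. At time $T$ after step 4 begins, $z$ returns to $O$.

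The line $OO'$ is at distance at least $2\sqrt2$ from $H$, from every $g_j$, and from every $s_j$ with $j\ge2$. So steps 2 and 5 are safe. The vertex $O'$ is more than $1$ away from $S_1$ and from all fast routes. Together with (P1)–(P3), this makes the other steps safe. Each travelling agent has cost at most $L+C$, and $z$ has cost at most $C$. ∎

### 5.3 The Cost of CCBS

*Proof of Theorem 2.* Call a node *regular* if it satisfies the following.

1. Agent $z$ has no constraints.
2. No $a_i$ has a vertex range constraint on a vertex of $F_i$, including $s_i$ and $g_i$.
3. Every motion constraint on an edge of $F_i$ forbids a gate move during $[\tau,\infty)$, where $\tau$ is the length of $F_i$ before that move.

The root is regular. In a regular node, the plan of $z$ never leaves $O$. Each of $s_i$ and $g_i$ has a single state, so the plan of $a_i$ stays within one of its two routes. A constraint of the third kind makes $F_i$ impassable. Hence a plan within $F_i$ meets no constraint, and follows $F_i$ without waiting.

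By (P1)–(P3), a regular node has only two kinds of conflict.

- *Two agents on slow routes.* By (P1), the conflict involves no wait at a start or goal. Both children are regular.
- *A gate move and the infinite wait of $z$.* The mover's child is regular. The waiter's child forbids $z$ to be at $O$ during a window that ends before $T$. It is dead by Lemma 3.

So every goal node is regular. In a goal node, $z$ stays at $O$, and therefore every $a_i$ uses $S_i$.

Each agent thus spends at least $\sigma L-C$ time units in $D(H)$, which holds only one agent at a time. The $j$-th agent to finish has cost at least $j(\sigma L-C)$. By Lemma 4, the ratio to OPT is at least
$$\frac{k(k+1)}2\cdot\frac{\sigma L-C}{kL+C},$$
which tends to $\sigma(k+1)/2$ as $L\to\infty$. ∎

Theorems 1 and 2 together determine the worst-case ratio exactly.

## 6 Termination Failure with Two Agents

Li et al. prove incompleteness by exhibiting a split whose two children are both dead. We first observe that no argument which eliminates all solutions can work without a parked agent.

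**Property 1.** On a solvable instance without parked agents, the open list of CCBS always contains a node that admits a solution.

*Proof.* Call a node *loose* if all its constraint intervals are bounded and no agent has a vertex range constraint on its own start. A loose node admits any solution that is delayed until all constraints have expired.

The root is loose, and every split of a loose node has a loose child. For a move–move conflict, take either child. For a wait at the waiter's start, take the mover's child; this wait is finite because the agent is not parked. For any other wait, take the waiter's child. ∎

CCBS is nevertheless incomplete on such instances.

**Theorem 3.** There is a solvable instance with six vertices and two agents, neither of them parked, on which CCBS runs forever under every selection rule.

### 6.1 Counter Example

Let $r=5$ and
$$P=(-11,0),\quad A=(0,0),\quad B=(12,0),\quad V=(13,0),\quad G=(24,0),\quad W=(9,12).$$
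The edges are $AG$, $AW$, $BV$ and $VP$. Agent $a_1$ goes from $A$ to $G$, and $a_2$ goes from $B$ to $V$. Thus $a_1$ must overtake $a_2$ on a one-lane road, with a lay-by at $W$.

The table lists the vertices of the other agent that each move covers.

| Move | Length | Covered vertices, with $(\alpha,\beta)$ |
|---|---|---|
| $m=A\to G$ | 24 | $B$: $(2,22)$, and $V$: $(3,23)$ |
| $A\to W$ | 15 | $B$: $(4.4,10)$ |
| $W\to A$ | 15 | $B$: $(5,10.6)$ |
| $V\to P$ | 24 | $A$: $(3,23)$ |
| $P\to V$ | 24 | $A$: $(1,21)$ |
| $B\to V$, $V\to B$ | 1 | none |

The following moves, executed one at a time, form a solution of cost $79+103=182$:
$$a_2: B\to V;\qquad a_1: A\to W;\qquad a_2: V\to P;\qquad a_1: W\to A\to G;\qquad a_2: P\to V.$$
The agents never touch in this solution. Its first two steps are essentially forced.

**Lemma 5.** In every solution, the first move of $a_1$ is $A\to W$, at some time $t_0$. Agent $a_2$ does not start $V\to P$ before $t_0+7$, and it is at $V$ throughout $[t_0+6,t_0+7]$.

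*Proof.* If the first move of $a_1$ were $m$, the agents would exchange order while both stay on the $x$-axis. This is impossible.

Suppose $a_2$ starts $V\to P$ before $t_0+7$. At time $t_0+12.5$, agent $a_1$ is at $(7.5,10)$. By then, $a_2$ has passed to its left. At some earlier time the agents therefore have the same $x$-coordinate while $a_1$ has $y<10$, and they collide.

So $a_2$ uses only the edge $BV$ until $t_0+7$. It cannot be at $B$ during $(t_0+4.4,t_0+10)$. Since $|BV|=1$, it must be at $V$ throughout $[t_0+6,t_0+7]$. ∎

### 6.2 Postponement of Feasible Solutions

CCBS keeps covering $V$ with adjacent windows, and so postpones the wait required by Lemma 5.

*Proof of Theorem 3.* For $n\ge0$, a *stage-$n$ node* is one whose constraints amount to the following.

- Agent $a_2$ may not be at $V$ during $(20i+3,20i+23)$, for $0\le i<n$.
- Agent $a_1$ may not start $m$ during $[0,\tau)$, where $\tau\in\{20n-20,\,20n\}$ and $\tau\ge0$.
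- There may be bounded motion constraints on $V\to P$ and $P\to V$.

The root is a stage-0 node. We show that every child of a stage node is a stage node or is dead.

*Solutions admitted by a stage node.* Let $n\ge1$. Between times $3$ and $20n+3$, agent $a_2$ may be at $V$ only at isolated instants. Lemma 5 then forces $t_0+6\ge20n+3$. So in every admitted solution,
$$a_1\text{ stays at }A\text{ until }20n-3,\quad\text{and}\quad a_2\text{ uses only }BV\text{ until }20n+4.\tag{1}$$

*Plans in a stage node.* Each of $A$, $B$ and $P$ has a single state. Hence $a_1$ waits at $A$ and executes $m@\tau$. By Lemma 5, no stage node is a goal node.

For $n=0$, agent $a_2$ executes $B\to V$ at time $0$, and the only conflict is of type (i) below.

For $n\ge1$, agent $a_2$ finishes at time $20n+3$. It either waits at $B$ until $20n+2$ and moves to $V$, or follows $B\to V\to P\to V$. In the second case, it reaches $P$ by time $20n-21$, before $m$ starts. In both cases, its last move follows $x=t-20n+10$, while $m$ follows $x=t-\tau$. These differ by exactly $10$, so there is no move–move conflict.

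By the table, three types of conflict remain.

**(i) The move $m$ and the final wait at $V$.** This requires $\tau=20n$. The mover's child forbids $m$ at all times and is dead. The waiter's child adds the window $(20n+3,20n+23)$ and is a stage-$(n+1)$ node.

**(ii) The move $m$ and the wait at $B$ ending at $20n+2$.** This requires $\tau=20n-20$. The mover's child extends the constraint on $m$ to $[0,20n)$ and is a stage-$n$ node. The waiter's child forbids $B$ during $(20n-18,20n+2)$. Then $a_2$ may be at neither $B$ nor $V$ during $(20n-17,20n+2)$. This contradicts (1), so the child is dead.

**(iii) A move along $VP$ and the wait of $a_1$ at $A$.** The mover's child is a stage-$n$ node. The waiter's child forbids $A$ during a window that starts no later than $20n-20$. This contradicts (1), so the child is dead.

The CT therefore has no goal node. Every split of a stage node has a stage child, so the open list never empties. ∎

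**Corollary 1.** The ratio of CCBS to OPT is unbounded on well-formed instances with two agents, neither of them parked. This holds under every selection rule.

*Proof.* Add the path $A,(0,-L),(24,-L),G$, with $L\ge10$. The instance becomes well-formed, so CCBS terminates, and still $\mathrm{OPT}\le182$. Plans of cost below $2L$ cannot use the new edges. Nodes of cost below $2L$ therefore belong to a CT of the original instance, and none of them is a goal node. ∎

## 7 Counter Examples on Grids

A *grid map* is an induced subgraph of the 4-connected unit grid. For $r\le1/2$, a move covers only its own endpoints. Neither the edge overlapping nor the vertex overlapping identified in [5] can then occur.

Throughout this section, $\theta=1-2r$. A move started at time $0$ has window $(\theta,1)$ at its target.

### 7.1 Elimination of All Solutions

**Theorem 4.** Let $1/4<r\le1/2$, and suppose CCBS always selects a conflict that starts earliest. There is a solvable four-agent instance on a grid map of eight cells on which CCBS never returns a solution.

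*Proof.* The cells are $(x,0)$ for $-2\le x\le2$, together with $(0,1)$, $(0,-1)$ and $(0,-2)$.

```
        .
    1 3 . 4 2
        .          goal of a2
        .          goal of a1
```

Agent $a_1$ goes from $(-2,0)$ to $(0,-2)$, and $a_2$ from $(2,0)$ to $(0,-1)$. Agents $a_3$ and $a_4$ are parked at $(-1,0)$ and $(1,0)$. To solve the instance, $a_3$ steps aside to $(0,1)$, lets $a_1$ pass, and returns. Then $a_4$ does the same for $a_2$.

Suppose some branch reaches a goal node. At the root, the first move of $a_1$ conflicts with the wait of $a_3$, starting at time $\theta$. This conflict persists until the branch first selects a conflict involving $a_1$ or $a_3$. The selected conflict must start by time $\theta$.

Up to time $\theta$, agents $a_1,a_3$ have $x\le-2r$ and agents $a_2,a_4$ have $x\ge2r$, whatever their plans. So the selected conflict is the one just described. Its mover's child forbids the only move out of $(-2,0)$ forever. The branch therefore forbids $a_3$ its cell during $(\theta,1)$. By the same argument, it forbids $a_4$ its cell during $(\theta,1)$.

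In the goal node, both parked agents thus set out by time $\theta$. Neither can move into the occupied dead end behind it, so both move to $(0,0)$. They arrive at times in $[1,1+\theta]$. When the first arrives, the other is within $\theta<2r$ of it, and they collide. ∎

### 7.2 Suboptimality

For larger discs, three agents make CCBS return a very poor solution.

**Theorem 5.** Let $\sqrt2-1<r\le1/2$, and suppose CCBS selects the earliest conflict of some conflicting pair of agents. For every even $n\ge18$, there is a three-agent instance on a grid map of $n$ cells with $\mathrm{OPT}\le26$, on which CCBS terminates with cost at least $n-4$.

*Proof.* Let $n=2L+14$. The map is the union of two paths. The short path is
$$(0,0),(1,0),(2,0),(2,1),(2,2),(2,3).$$
The detour runs in straight lines through
$$(0,0),(0,-L),(5,-L),(5,1),(2,1).$$
Agent $a_1$ goes from $(0,0)$ to $(2,2)$, agent $a_2$ is parked at $(1,0)$, and $a_3$ goes from $(2,0)$ to $(2,3)$.

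For a cheap solution, move $a_3$ to its goal, $a_2$ to $(3,1)$, $a_1$ to its goal, and $a_2$ back. This costs $3+10+13=26$. There is also a sequential solution, in which $a_3$ goes first and $a_1$ takes the detour. So CCBS terminates by Theorem 1.

At the root, only $a_1$ and $a_2$ conflict, and CCBS selects the first move of $a_1$. In the mover's child, $a_1$ must take the detour, at a cost of at least $2L+10=n-4$.

In the waiter's child, $a_2$ must set out by time $\theta$ towards an occupied neighbour $u$. The occupant must leave $u$ some time $\Delta>0$ before $a_2$ arrives, and $\Delta\le1+\theta$. It can only leave along the same edge or a perpendicular one. At time $\Delta/2$ after it leaves, both agents are at distance $\Delta/2$ from $u$. Their separation is then at most
$$\Delta/\sqrt2\le(2-2r)/\sqrt2<2r.$$
So this child is dead. ∎

Linear growth is the worst possible for a fixed number of agents when a sequential solution exists. The cheapest such solution uses simple paths, so Theorem 1 bounds the returned cost by $k^2n$.

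## 8 Discussion

### 8.1 The Role of Unbounded Constraints

Every counterexample above depends on a motion constraint that lasts forever. Capping its length restores termination on a class that includes the instances of Theorems 3 and 4, although we do not claim that it restores optimality.

**Property 2.** Fix $\Lambda>0$, and shorten the mover's interval in move–wait conflicts to $[\tau,\min(e-\alpha,\tau+\Lambda))$. Then CCBS returns a solution on every instance that can be solved by executing one move at a time.

*Proof.* Let $\ell$ be the length of the longest edge. Take a solution $\Pi$ that executes one move at a time, and insert pauses longer than $\Lambda+\ell$ between its moves.

Suppose $\Pi$ violates both constraints of a move–wait split. Then the waiter is at $v$ within $\Lambda+\ell$ time units of the moment when the mover starts $m$. Because of the pauses, the waiter is at $v$ throughout $m$, which is a collision. So every split preserves $\Pi$.

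The proof of Lemma 2 applies unchanged, and termination follows as in Theorem 1. ∎

### 8.2 Scope of the Results

Suppose the waiter's window is intersected with its wait, as in [5]. Lemma 1 still holds, because the constraint is weaker. The lower-bound arguments also hold. Each window they rely on lies inside the wait, except in case (iii) of Theorem 3, where only its left end matters. Our proof of Lemma 2, however, needs full windows. For this variant we therefore obtain the same bounds on any returned solution, but no termination guarantee.

The lower bounds do not depend on the order of node expansion, so high-level heuristics cannot avoid them. We have not analysed enhancements that change the plans or the splits, such as bypassing and disjoint splitting.

The instances of Theorems 2 and 3 have disconnected graphs and overlapping edges. We do not know the worst-case ratio on well-formed grid instances. Nor do we know whether some selection rule makes CCBS complete on grid maps.

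## 9 Conclusion

We have determined what vertex range constraints cost on well-formed instances. CCBS always terminates on them, and its worst-case ratio is exactly $\sigma(k+1)/2$, the guarantee of moving the agents one after another. No selection rule improves this ratio.

Termination extends to every instance with a sequential solution, and can fail just beyond that class. Two agents on six vertices suffice under every selection rule, and an eight-cell grid suffices when earliest conflicts are selected. Applications that need more than the sequential guarantee should use a sound rule such as that of [3].

## Appendix A: Proof of Lemma 2

Suppose the lemma fails. Costs do not decrease along a branch, so König's lemma gives an infinite branch $N_0,N_1,\dots$ of nodes of cost at most $U$.

**The states stabilise.** Every window created on the branch lies in $[0,U]$. Its length is at least some $\lambda>0$, since there are finitely many pairs of a move and a vertex.

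A window splits a state in two only if it lies inside the interval of that state. The forbidden time at that vertex then grows by at least $\lambda$, so this happens finitely often. Afterwards, states only shrink or vanish, and we identify each with the state it came from.

Let $E_n(q)$ be the earliest time at which the relevant agent can enter state $q$ under the constraints of $N_n$, or $\infty$ if it cannot. This is non-decreasing in $n$. Let $Q$ be the finite set of states, over all agents, for which it never exceeds $U$. From some node onwards, all plans use only states of $Q$. We consider only these later nodes.

**Times are built from finitely many constants.** In a SIPP plan at $N_n$, each move $m$ starts at $E_n(q)-|m|$ for some $q\in Q$. Each finite wait ends at such a time. So every finite endpoint of a constraint created at $N_n$ has the form
$$E_n(q)+c,\qquad q\in Q,\tag{2}$$
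where $c$ belongs to a fixed finite set.

Conversely, take a partial plan that enters $q\in Q$ at time $E_n(q)$. If it contains a wait, the moves after its last wait cannot all be shifted slightly earlier. So one of them starts at the right end of a motion constraint, or ends at the right end of a vertex range constraint. In all cases,
$$E_n(q)=\rho+w,\tag{3}$$
where $\rho$ is $0$ or the right end of a constraint of $N_n$, and $w$ is the length of a walk, with $0\le w\le U$. There are finitely many such lengths. Let $K$ be the finite set of all sums $c+w$.

**The earliest times stabilise.** Let $E(q)=\lim_nE_n(q)$ and $\gamma_n(q)=E(q)-E_n(q)$. Choose $\eta>0$ smaller than every non-zero value of $|E(q)-E(q')-\kappa|$, for $q,q'\in Q$ and $\kappa\in K$. Choose $n_1$ so that $\gamma_n(q)<\eta$ for all $n\ge n_1$ and $q\in Q$.

Fix $n\ge n_1$ and apply (3). If $\rho$ is $0$ or comes from a constraint of $N_{n_1}$, then $\gamma_n(q)$ lies in a finite set $\Gamma$ that does not depend on $n$.

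Otherwise, (2) gives $E_n(q)=E_{n'}(q')+\kappa$ with $n_1\le n'<n$ and $\kappa\in K$. Then
$$|E(q)-E(q')-\kappa|=|\gamma_n(q)-\gamma_{n'}(q')|<\eta,$$
so both sides are zero and $\gamma_n(q)=\gamma_{n'}(q')$.

By induction, $\gamma_n(q)\in\Gamma$ for all $n\ge n_1$. Since $\gamma_n(q)\to0$, each $E_n(q)$ is eventually constant.

**Contradiction.** By (2), only finitely many distinct constraints are created on the branch. But each new constraint is violated by a plan that satisfies all the earlier ones, so no constraint is created twice. The branch cannot be infinite. ∎
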